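\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{theorem}{Theorem:}[section]
\newtheorem{lemma}[theorem]{Lemma:}
\newtheorem{opt}[theorem]{Optimization Problem:}
{\theorembodyfont{\rmfamily} \newtheorem{remark}[theorem]{Remark:}}

\newenvironment{proof}{\noindent{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathfrak S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\SC}{{\mathcal S}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trn}{^{\scriptscriptstyle \top}}

\begin{document}

\title{A convexity proof of the vertex conditions for piecewise affine bounds on the data-rate limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
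\maketitle

\begin{abstract}
The data rate needed to track a dynamical system remotely can be bounded by means of a Riemannian metric and a Lyapunov-type function. For $C^3$ vector fields, Hafstein and Kawan search for piecewise affine functions of this kind by imposing inequalities, with safety margins, at the vertices of a triangulation. Their main theorems assert that the required inequalities then hold between the vertices as well. We give a short proof of these theorems, in which all interpolation error estimates are replaced by one observation: after a paraboloid is added, the function to be bounded is convex. The proof also shows that half of the original margins suffices, and one eighth on the standard triangulation. For a compact forward-invariant set in the interior of the triangulated region, and given a bound on the number of positive generalized eigenvalues, we then derive the resulting estimate of restoration entropy without smoothing.
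\end{abstract}

\section{Introduction}

When the state of a system is reported over a digital channel, a remote observer can follow it only if the channel carries enough bits per unit of time. Savkin \cite{Sav} related the critical capacity to topological entropy. Matveev and Pogromsky \cite{MP2,MP3} also studied the stronger requirement that the estimation error stay proportional to the initial error, for which the critical capacity is the \emph{restoration entropy}. Both entropies can be bounded in terms of a Riemannian metric and Lyapunov-type functions \cite{PMa,MP3}. For a subgradient method that searches for such metrics, see \cite{KHG}.

Hafstein and Kawan \cite{HKa} turned these bounds into two semidefinite optimization problems for a system $\dot x=f(x)$ with $f\in C^3(\R^n;\R^n)$. The unknowns are a metric $P$ and scalar functions $\mu$ and $V$, all affine on the simplices of a triangulation, and the goal is to achieve
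\begin{equation}\label{eq_goal}
  P\,\rmD f+\rmD f\trn P+\dot P-\mu P\preceq 0 \mbox{\quad and \quad} \dot V+\widetilde m\mu\le Q
\end{equation}
for a given integer $\widetilde m$ and a small constant $Q$. A solver can enforce these inequalities only at finitely many points, so they are imposed at the vertices with explicit margins. The main results of that paper, \cite[Thms.~4.10 and 4.12]{HKa}, say that the margins are large enough.

The original proof follows the approach of \cite{GH1} and compares each term of \eqref{eq_goal} with its affine interpolant. It imports an interpolation estimate from \cite{BGH} and applies it entry by entry to $\dot P$ and to $P\,\rmD f$, the latter by bounding the Hessians of the individual products \cite[Lem.~4.9]{HKa}. A second Hessian computation treats $\mu P$, and a further estimate treats $\dot V$. The errors are then collected and averaged in barycentric coordinates. The later work on contraction metrics in \cite[Lem.~4.8]{GHM} reuses the same operator estimate. For a different matrix inequality, Strong, Lavaei and Bridgeman \cite[Thm.~2]{SLB} likewise estimate the distance from the interpolant by Taylor expansion of the entries.

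In this paper, we prove both theorems without estimating any interpolation error. We differentiate the whole left-hand side of \eqref{eq_goal} twice along a line. The original margins turn out to dominate this second derivative term by term. Hence they pay for a paraboloid that makes the function convex, and a convex function on a simplex is largest at a vertex. The complete argument is Lemma \ref{lem_vertex} together with the proof of Theorem \ref{thm_main}, and it uses no outside result beyond elementary calculus and linear algebra.

The ingredients are classical. Reducing a parameter-dependent matrix inequality to vertices through convexity in suitable directions, if necessary after adding quadratic terms, is a technique of robust control; see Gahinet, Apkarian and Chilali \cite{GAC}, Apkarian and Tuan \cite{ATu}, and \cite[Lem.~1]{CWT}. Convexification by a paraboloid underlies the $\alpha$BB method of global optimization \cite{ADFN}. The scalar case of Lemma \ref{lem_vertex}, with its constant, also follows from Waldron's sharp bound for linear interpolation \cite{Wal}. Our contribution is to notice that this device, applied once to each inequality in \eqref{eq_goal}, gives the theorems of \cite{HKa} in full and with smaller margins.

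The paper is organized as follows. Section \ref{sec_prelim} fixes the notation. Section \ref{sec_main} states the optimization problems and proves the main theorem. Section \ref{sec_stateest}, which is not needed for that proof, derives the entropy bound. The margins for the Lorenz system are worked out in Section \ref{sec_lorenz}, and Section \ref{sec_concl} closes with some remarks.

\section{Preliminaries}\label{sec_prelim}

\paragraph{Notation.} The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. If $X$ is an $(n\times n)$ matrix and $\|X\|_{\max}$ is the largest absolute value of its entries, then $\|X\|\le n\|X\|_{\max}$. The symmetric $(n\times n)$ matrices form the space $\SC_n$, ordered by $\preceq$. For $A,P\in\SC_n$ with $P\succ0$, the \emph{generalized eigenvalues} of $(A,P)$ are the $n$ real roots of $\det(A-\lambda P)=0$. If $A\preceq\mu P$, each of them is at most $\mu$, as one sees by multiplying $Az=\lambda Pz$ by $z\trn$. Once a unit vector $e\in\R^n$ is chosen, $F'(x)$ and $F''(x)$ denote the first two derivatives of $t\mapsto F(x+te)$ at $t=0$. Throughout, $f\in C^3(\R^n;\R^n)$, and $\phi_t$ is the local flow of $\dot x=f(x)$.

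\paragraph{Piecewise affine functions.} A \emph{triangulation} $\cT=\{\T_\nu\}$ is a finite family of closed $n$-simplices in $\R^n$, any two of which are disjoint or meet in a common face. Its union is $\cD$, with interior $\cD^\circ$. We write $h_\nu$ for the diameter of $\T_\nu$ and $r_\nu$ for the radius of the smallest closed ball containing it. A ball about a vertex shows that $r_\nu\le h_\nu$.

A function $g$ on $\cD$ is \emph{CPA on $\cT$} if it is continuous and affine on each simplex. Its gradient on $\T_\nu$ is $\nabla g_\nu$. When working on a single simplex, we identify $g$ with its affine extension from that simplex to $\R^n$.

Let $x\in\cD^\circ$. Since the simplices are closed, convex and finite in number, some $\T_\nu$ contains $x+\theta f(x)$ for all small $\theta\ge0$. The \emph{orbital derivative} is $\dot g(x):=\nabla g_\nu\cdot f(x)$. It is the one-sided derivative of $g$ in the direction $f(x)$, and so does not depend on the choice of $\T_\nu$. As $g$ is Lipschitz near $x$, it is also the right derivative of $t\mapsto g(\phi_t(x))$ at $t=0$.

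\section{The vertex conditions}\label{sec_main}

\subsection{The semidefinite optimization problems}

We restate the two problems of \cite[Sec.~4]{HKa}. Let $B_\nu$ and $B_{3,\nu}$ bound on $\T_\nu$ the absolute values of all partial derivatives of the components of $f$ of order two and three, respectively. For a CPA function $P:\cD\to\SC_n$, let $w_{ij}^\nu$ be the gradient of $P_{ij}$ on $\T_\nu$ and put
\begin{equation*}
  W_\nu(z):=(w_{ij}^\nu\cdot z)_{i,j},\qquad A_\nu(x):=P(x)\rmD f(x)+\rmD f(x)\trn P(x)+W_\nu(f(x)).
\end{equation*}
For $x\in\cD^\circ$ we set $A(x):=A_\nu(x)$, with $\T_\nu$ chosen as for the orbital derivative. Thus $A=P\,\rmD f+\rmD f\trn P+\dot P$.

\begin{opt}\label{SDP1}
Let $\epsilon_0>0$ and $\bar\mu\ge0$. Find a CPA function $P:\cD\to\SC_n$ on $\cT$ and numbers $C_\nu,D_\nu\ge0$ such that, for every $\T_\nu\in\cT$, all its vertices $x_k$ and all $i,j$,
\begin{gather}
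  \epsilon_0I\preceq P(x_k)\preceq C_\nu I,\qquad \|w_{ij}^\nu\|_1\le D_\nu,\label{c_P}\\
  A_\nu(x_k)-\bar\mu P(x_k)+h_\nu^2E_\nu I\preceq0,\label{c_1}
\end{gather}
where $E_\nu:=n^2[(1+4\sqrt n)B_\nu D_\nu+2nB_{3,\nu}C_\nu]$.
\end{opt}

Now let $\cT^*=\{\T_\xi\}$ be a refinement of $\cT$, i.e.\ a triangulation of $\cD$ each of whose simplices lies in a simplex of $\cT$. Let $B_\xi^*$ bound the second-order partial derivatives of the components of $f$ on $\T_\xi$ in absolute value.

\begin{opt}\label{SDP2}
Fix a feasible solution of Optimization Problem \ref{SDP1} and an integer $\widetilde m\ge0$. Minimize $Q\ge0$ over CPA functions $\mu,V:\cD\to\R$ on $\cT^*$ and numbers $D_\xi^\mu,D_\xi^V$ such that, whenever $\T_\xi\subset\T_\nu$ and $x_k$ is a vertex of $\T_\xi$,
\begin{gather}
  \|\nabla\mu_\xi\|_\infty\le D_\xi^\mu,\qquad \|\nabla V_\xi\|_1\le D_\xi^V,\label{c_grad}\\
  A_\nu(x_k)-\mu(x_k)P(x_k)+h_\xi^2\bigl(E_\nu+2n\sqrt n\,D_\nu D_\xi^\mu\bigr)I\preceq0,\label{c_2}\\
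  \nabla V_\xi\cdot f(x_k)+\widetilde m\mu(x_k)+h_\xi^2\,nB_\xi^*D_\xi^V\le Q.\label{c_3}
\end{gather}
\end{opt}

In \cite{HKa}, $\widetilde m$ is required to bound the number of positive generalized eigenvalues of $(A(x),P(x))$. We will need this property only in Section \ref{sec_stateest}.

We speak of the \emph{reduced margins} if, in \eqref{c_1}, \eqref{c_2} and \eqref{c_3}, the factors $h_\nu^2$ and $h_\xi^2$ are replaced by $\frac12r_\nu^2$ and $\frac12r_\xi^2$, and $E_\nu$ is replaced by
\begin{equation*}
  \widehat E_\nu:=n^2[(1+4\sqrt n)B_\nu D_\nu+2B_{3,\nu}C_\nu]\le E_\nu.
\end{equation*}
Each reduced margin is at most half of the original one. In particular, feasible solutions remain feasible.

\subsection{Feasible solutions to the optimization problems}

\begin{lemma}\label{lem_vertex}
Let $\T\subset\R^n$ be a simplex contained in the closed ball with center $c$ and radius $r$. Let $M:\R^n\to\SC_p$ be a $C^2$-function with $\|M''\|\le\kappa$ on $\T$ for every unit vector $e$. If $M(x_k)+\frac12r^2\kappa I\preceq0$ at all vertices $x_k$ of $\T$, then $M\preceq0$ on $\T$.
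\end{lemma}

\begin{proof}
For a unit vector $u\in\R^p$ put
\begin{equation*}
  g(x):=u\trn M(x)u+\tfrac12\kappa\|x-c\|^2.
\end{equation*}
In every direction $g''=u\trn M''u+\kappa\ge0$, so $g$ is convex on $\T$. By assumption, $g\le0$ at the vertices. Hence $u\trn Mu\le g\le0$ on $\T$.
\end{proof}

Parts (i) and (ii) of the next theorem contain Theorems 4.10 and 4.12 of \cite{HKa}, respectively.

\begin{theorem}\label{thm_main}
The following holds for the original as well as for the reduced margins.
\begin{enumerate}
\item[(i)] A feasible solution of Optimization Problem \ref{SDP1} satisfies $P\succeq\epsilon_0I$ and $A_\nu\preceq\bar\mu P$ on every $\T_\nu$. In particular, for each $x\in\cD^\circ$, all generalized eigenvalues of $(A(x),P(x))$ are at most $\bar\mu$.
\item[(ii)] A feasible solution of Optimization Problem \ref{SDP2} satisfies $A_\nu-\mu P\preceq0$ and $\nabla V_\xi\cdot f+\widetilde m\mu\le Q$ on every $\T_\xi\subset\T_\nu$. In particular, for each $x\in\cD^\circ$,
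\begin{equation*}
  A(x)-\mu(x)P(x)\preceq0\mbox{\quad and \quad}\dot V(x)+\widetilde m\mu(x)\le Q.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat the reduced margins. Since $P$ is affine on $\T_\nu$, \eqref{c_P} gives $\epsilon_0I\preceq P\preceq C_\nu I$ there, and so $\|P\|\le C_\nu$.

We begin with (ii). Fix $\T_\xi\subset\T_\nu$ and a unit vector $e$, drop the indices $\xi$ and $\nu$, and write $J:=\rmD f$ and
\begin{equation*}
  M:=PJ+J\trn P+W(f)-\mu P.
\end{equation*}
As $P$ and $\mu$ are affine and $W$ is linear, we have $P'=W(e)$, and the product rule gives
\begin{equation}\label{eq_second}
  M''=Z+Z\trn+W(f'')-2\mu'P',\qquad Z:=PJ''+2P'J'.
\end{equation}
A derivative along $e$ is a combination of partial derivatives with coefficients $e_1,\ldots,e_n$, and $\|e\|_1\le\sqrt n$. Hence, on $\T_\xi$,
\begin{equation*}
  \|J'\|_{\max}\le\sqrt n\,B,\qquad \|J''\|_{\max}\le nB_3,\qquad \|f''\|_\infty\le nB,\qquad |\mu'|\le\sqrt n\,D^\mu.
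\end{equation*}
Moreover, $\|W(z)\|_{\max}\le D\|z\|_\infty$ by \eqref{c_P}, and in particular $\|P'\|_{\max}\le D$. Inserting these bounds into \eqref{eq_second} and using $\|\cdot\|\le n\|\cdot\|_{\max}$, we get
\begin{equation*}
  \|M''\|\le2\bigl(C\cdot n^2B_3+2\cdot nD\cdot n\sqrt n\,B\bigr)+nD\cdot nB+2\sqrt n\,D^\mu\cdot nD=\widehat E+2n\sqrt n\,DD^\mu.
\end{equation*}
Thus \eqref{c_2} is the vertex condition of Lemma \ref{lem_vertex}, and $M\preceq0$ on $\T_\xi$.

The scalar function $N:=\nabla V\cdot f+\widetilde m\mu-Q$ satisfies $|N''|=|\nabla V\cdot f''|\le nB^*D^V$ on $\T_\xi$. Thus \eqref{c_3} is the vertex condition of the lemma for $p=1$, and $N\le0$ on $\T_\xi$.

For (i), apply the argument for $M$ with $\T_\xi=\T_\nu$, $\mu\equiv\bar\mu$ and $D^\mu=0$, so that \eqref{c_2} becomes \eqref{c_1}. The statements about $x\in\cD^\circ$ follow by taking simplices that contain $x+\theta f(x)$ for all small $\theta\ge0$.
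\end{proof}

\begin{remark}\label{rem_standard}
In the standard triangulation of a rectangular grid, which is the one used in \cite[Sec.~5]{HKa}, each simplex is spanned by corners of one grid box, two of them opposite. Then $r=h/2$, and the reduced margins are at most one eighth of the original ones. For such a simplex, the factor $\frac12r^2$ in Lemma \ref{lem_vertex} cannot be lowered. Indeed, for $\eta>0$ the function $M(x)=\eta-\frac12\kappa\|x-c\|^2$ equals $\eta-\frac12r^2\kappa$ at every vertex and is positive at the center $c$ of the box, which belongs to the simplex.
\end{remark}

\section{The state estimation problem}\label{sec_stateest}

Let $K\neq\emptyset$ be compact and forward-invariant, and let $p(t,x,\delta)$ be the least number of $\delta$-balls covering $\phi_t(B_\delta(x)\cap K)$, where $B_\delta(x)$ is the open ball of radius $\delta$ about $x$. The restoration entropy is
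\begin{equation*}
  h_{\res}(\phi;K):=\lim_{t\to\infty}\frac1t\limsup_{\delta\downarrow0}\sup_{x\in K}\log_2p(t,x,\delta).
\end{equation*}
By \cite{MP3}, it is the threshold capacity above which an observer can keep the estimation error below a fixed multiple of any sufficiently small bound on the initial error.

To pass from \eqref{eq_goal} to an entropy bound, Hafstein and Kawan mollify $P$, $\mu$ and $V$ \cite[Lems.~4.13 and 4.14]{HKa} and appeal to the estimates for smooth metrics in \cite{PMa,MP3}. The volume argument behind those estimates needs only right derivatives along trajectories, so it can be run on the CPA functions themselves. We include it to make the whole chain self-contained.

\begin{theorem}\label{thm_entropy}
Consider a feasible solution of Optimization Problem \ref{SDP2}, with the original or the reduced margins. Let $K\subset\cD^\circ$ be nonempty, compact and forward-invariant. Assume that $(A(x),P(x))$ has at most $\widetilde m$ positive generalized eigenvalues, counted with multiplicity, for every $x\in K$. Then
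\begin{equation*}
  h_{\res}(\phi;K)\le\frac{Q}{2\ln2}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\alpha_1(t,x)\ge\ldots\ge\alpha_n(t,x)$ be the singular values of $\rmD\phi_t(x)$.

{\bf Step 1: Growth of volumes.}
Fix $x\in K$, $1\le d\le n$ and an $(n\times d)$ matrix $X_0$ with orthonormal columns. Put $x_t:=\phi_t(x)$, $X(t):=\rmD\phi_t(x)X_0$ and $G(t):=X(t)\trn P(x_t)X(t)\succ0$. By the variational equation, $G$ has the right derivative $H(t):=X(t)\trn A(x_t)X(t)$. So the right derivative of $\ln\det G$ is $\tr(G^{-1}H)$, the sum of the $d$ generalized eigenvalues of $(H,G)$.

By Theorem \ref{thm_main}, each of these is at most $\mu(x_t)$. At most $\widetilde m$ of them are positive, since $X(t)$ maps any subspace on which $H(t)$ is positive definite injectively onto one on which $A(x_t)$ is positive definite. Keeping only the $\min\{d,\widetilde m\}$ largest, we see that their sum is at most $\min\{d,\widetilde m\}\,\mu(x_t)$.

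Choose $\theta\in(0,1]$ with $\theta\widetilde m=\min\{d,\widetilde m\}$. At every $t\ge0$, the continuous function $\psi(t):=\ln\det G(t)+\theta V(x_t)$ has a right derivative, which is at most $\theta(\widetilde m\mu(x_t)+\dot V(x_t))\le Q$. Therefore $\psi(t)\le\psi(0)+Qt$. With $C:=\max_\nu C_\nu$ we have $\epsilon_0I\preceq P\preceq CI$, and hence
\begin{equation*}
  \det\bigl(X(t)\trn X(t)\bigr)\le L^2\rme^{Qt},\qquad L^2:=(C/\epsilon_0)^n\,\rme^{\max V-\min V}\ge1.
\end{equation*}
For given $t$, take the first $d$ right singular vectors of $\rmD\phi_t(x)$ as the columns of $X_0$. The determinant is then $(\alpha_1\cdots\alpha_d)^2$. Since $d$ is arbitrary,
\begin{equation}\label{eq_volume}
  \prod_{i=1}^n\max\{1,\alpha_i(t,x)\}\le L\rme^{Qt/2}\mbox{\quad for all\ }t\ge0,\ x\in K.
\end{equation}

{\bf Step 2: Covering.}
Fix $t>0$. As $\phi_t$ is $C^1$ near the compact set $K$, for all sufficiently small $\delta$ we have
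\begin{equation*}
  \|\phi_t(y)-\phi_t(x)-\rmD\phi_t(x)(y-x)\|\le\delta\mbox{\quad for all\ }x\in K,\ y\in B_\delta(x).
\end{equation*}
So $\phi_t(B_\delta(x)\cap K)$ lies in a rectangular box with side lengths $2(\alpha_i+1)\delta$. Covering this box by cubes of diameter $\delta/2$ and using \eqref{eq_volume} yields
\begin{equation*}
  p(t,x,\delta)\le\prod_{i=1}^n\bigl\lceil4\sqrt n\,(\alpha_i+1)\bigr\rceil\le(9\sqrt n)^nL\rme^{Qt/2}.
\end{equation*}
The assertion follows from the definition of $h_{\res}$.
\end{proof}

\section{An example: the Lorenz system}\label{sec_lorenz}

The rescaled Lorenz field of \cite[Sec.~5]{HKa} is the sum of a linear map and $(0,-\beta xz,\beta xy)\trn$, where $\beta=24.5$. The computations there use a constant metric, so one can take $D_\nu=B_{3,\nu}=0$. The margins in \eqref{c_1} and \eqref{c_2} then vanish, and \eqref{eq_second} shows the reason: $M$ is affine.

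The remaining margin, in \eqref{c_3}, is $3\beta h_\xi^2D_\xi^V$. By Remark \ref{rem_standard}, it may be divided by $8$ on the standard triangulation. One can also apply Lemma \ref{lem_vertex} directly. For a unit vector $e$,
\begin{equation*}
  f''=(0,\,-2\beta e_1e_3,\,2\beta e_1e_2)\trn,\mbox{\quad and hence\quad}\|f''\|_\infty\le\beta.
\end{equation*}
So $\kappa=\beta D_\xi^V$ is admissible, and the margin $\frac18\beta h_\xi^2D_\xi^V$, smaller than the original by a factor of $24$, suffices. The best numerical results of \cite{HKa} rely on a different, grid-specific reduction taken from \cite{Mar}. We have not solved the linear programs with our margin and claim no new numerical value for the entropy.

\section{Concluding remarks}\label{sec_concl}

We have obtained both main theorems of \cite{HKa} from the single formula \eqref{eq_second} and the maximum principle for convex functions. The formula also accounts for the form of the original margins. The contributions $B_{3,\nu}C_\nu$, $4\sqrt n\,B_\nu D_\nu$, $B_\nu D_\nu$ and $D_\nu D_\xi^\mu$ come from $PJ''$, $P'J'$, $W(f'')$ and $\mu'P'$, respectively.

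Lemma \ref{lem_vertex} has the best constant on the standard triangulation, but we make no such claim for our bound on $\|M''\|$, which converts entrywise bounds into spectral ones in the crudest way. As in Section \ref{sec_lorenz}, any better bound available for a particular vector field can be substituted without changing the proof.

\begin{thebibliography}{99}
\bibitem{ADFN} C.~S.~Adjiman, S.~Dallwig, C.~A.~Floudas, A.~Neumaier. \emph{A global optimization method, $\alpha$BB, for general twice-differentiable constrained NLPs -- I. Theoretical advances}. Comput.\ Chem.\ Eng.\ 22 (1998), 1137--1158.
\bibitem{ATu} P.~Apkarian, H.~D.~Tuan. \emph{Parameterized LMIs in control theory}. SIAM J.\ Control Optim.\ 38 (2000), 1241--1264.
\bibitem{BGH} R.~Baier, L.~Gr\"{u}ne, S.~Hafstein. \emph{Linear programming based Lyapunov function computation for differential inclusions}. Discrete Contin.\ Dyn.\ Syst.\ Ser.\ B 17 (2012), 33--56.
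\bibitem{CWT} P.~B.~Cox, S.~Weiland, R.~T\'oth. \emph{Affine parameter-dependent Lyapunov functions for LPV systems with affine dependence}. arXiv:1803.11543 (2018).
\bibitem{GAC} P.~Gahinet, P.~Apkarian, M.~Chilali. \emph{Affine parameter-dependent Lyapunov functions and real parametric uncertainty}. IEEE Trans.\ Automat.\ Control 41 (1996), 436--442.
\bibitem{GH1} P.~Giesl, S.~Hafstein. \emph{Construction of a CPA contraction metric for periodic orbits using semidefinite optimization}. Nonlinear Anal.\ 86 (2013), 114--134.
\bibitem{GHM} P.~Giesl, S.~Hafstein, I.~Mehrabinezhad. \emph{Computation and verification of contraction metrics for exponentially stable equilibria}. arXiv:1909.10334 (2019).
\bibitem{HKa} S.~Hafstein, C.~Kawan. \emph{Numerical approximation of the data-rate limit for state estimation under communication constraints}. arXiv:1804.04432 (2018).
\bibitem{KHG} C.~Kawan, S.~Hafstein, P.~Giesl. \emph{A subgradient algorithm for data-rate optimization in the remote state estimation problem}. arXiv:2103.11131 (2021).
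\bibitem{Mar} S.~Marin\'osson. \emph{Stability Analysis of Nonlinear Systems with Linear Programming: A Lyapunov Functions Based Approach}. PhD thesis, Gerhard-Mercator-University Duisburg, 2002.
\bibitem{MP2} A.~Matveev, A.~Pogromsky. \emph{Observation of nonlinear systems via finite capacity channels: constructive data rate limits}. Automatica 70 (2016), 217--229.
\bibitem{MP3} A.~Matveev, A.~Pogromsky. \emph{Observation of nonlinear systems via finite capacity channels, Part II: Restoration entropy and its estimates}. Automatica 103 (2019), 189--199.
\bibitem{PMa} A.~Pogromsky, A.~Matveev. \emph{Estimation of topological entropy via the direct Lyapunov method}. Nonlinearity 24 (2011), 1937--1959.
\bibitem{Sav} A.~V.~Savkin. \emph{Analysis and synthesis of networked control systems: topological entropy, observability, robustness and optimal control}. Automatica 42 (2006), 51--62.
\bibitem{SLB} A.~K.~Strong, R.~Lavaei, L.~J.~Bridgeman. \emph{Improved small-signal $\mathcal{L}_2$-gain analysis for nonlinear systems}. arXiv:2309.08034 (2023).
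\bibitem{Wal} S.~Waldron. \emph{The error in linear interpolation at the vertices of a simplex}. SIAM J.\ Numer.\ Anal.\ 35 (1998), 1191--1200.
\end{thebibliography}

\end{document}
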